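\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\CC{{\cal C}}
\def\FF{{\cal F}}
\def\PP{{\cal P}}
\def\cA{{\cal A}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}

\begin{document}

\title{Confidence bands for a log-concave density in high dimensions:\\ the price of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one dimension, shape constraints allow a single honest confidence interval to be, at every function, almost as short as the best interval designed for that function. We determine what this property costs for log-concave densities on $\R^d$. We construct an affine equivariant confidence band with finite sample coverage. Suppose that an interval tailored to $f$ and $x$ locates $\log f(x)$ within $t\in[1/d,1]$ from $m$ observations. Then the band locates it within $Mt$ from $m\exp(O(d/M))$ observations, up to a logarithmic factor, for all $M$ between a constant and a multiple of $\sqrt d/\log d$. We prove that no honest procedure improves the order $d/M$ of this exponent. Without a restriction on $t$, the best possible adaptation constant is exponential in $d$. We also show that the worst case width at a typical point is of order $d\,n^{-2/(d+4)}$, up to a factor $(\log n)^{2/(d+4)}$ and with constants that do not depend on $d$.
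\end{abstract}

\section{Introduction}

A confidence statement about the value of a density requires an assumption, see Donoho~(1988). Under a smoothness assumption an honest interval cannot profit from additional smoothness of the true density, see Low~(1997). Shape constraints behave differently. Hengartner and Stark~(1995) and D\"umbgen~(2003) used them to obtain finite sample confidence bands, and the latter bands adapt to the unknown smoothness. Cai, Low and Xia~(2013) established a much stronger form of adaptation for univariate monotone and convex regression functions: at every single function, one honest interval is within a constant factor of the shortest honest interval that can be designed with that function in mind.

We consider densities $f=\exp\phi$ on $\R^d$ with $\phi$ concave. For $d=1$, Walther, Ali, Shen and Boyd~(2022) obtained a finite sample band as the envelope of all log-concave densities that pass a multiscale goodness-of-fit test. They proved a nearly parametric rate on log-linear pieces and proposed to carry the construction over to several dimensions. The closest multivariate work is by Datta, Mukherjee and Sen~(2024), whose bands for monotone and convex signals in white noise adapt to H\"older smoothness and to the number of active coordinates. Rates for estimating a multivariate log-concave density are given by Kim and Samworth~(2016) and by Kur, Dagan and Rakhlin~(2019). These results concern a fixed $d$. They leave open whether adaptation to the individual density survives when $d$ is large.

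We show that it survives at a price, and we determine the price. A band that does not know $f$ can be compensated in two ways: it may be $M$ times wider than the tailored interval, and it may use $\kappa$ times as many observations. At moderate accuracy the optimal trade-off is
\begin{equation}\label{trade}
M\log\kappa\ \asymp\ d
\end{equation}
for $M$ between a constant and a multiple of $\sqrt d/\log d$. Theorem~\ref{upper} gives one band that attains (\ref{trade}) for all $f$, $x$ and $M$ at once, apart from a factor $\log n$ in the sample size. Theorem~\ref{lower} shows that not even a pointwise interval can do better. In particular, the theorem of Cai, Low and Xia has no analogue for log-concave densities with a dimension-free constant. The obstruction behind (\ref{trade}) lies in the upper confidence limit, as the lower limit alone adapts with a constant $M$ and a subexponential $\kappa$. Theorem~\ref{minimax} identifies the role of $d$ in the worst case width.

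Several ingredients are borrowed. The envelope construction and the weighted Bonferroni adjustment follow Walther et al.~(2022). The analysis uses a tilted version of the excess mass of M\"uller and Sawitzki~(1991). Averaging Brenier maps is familiar from transport proofs of the Brunn--Minkowski inequality, see McCann~(1997), and Hermite truncation is a standard device in learning theory, see Klivans, O'Donnell and Servedio~(2008) and Bizeul and Klartag~(2025). Our lower bounds build on the Poisson deletion process by which Eldan~(2011) showed that polynomially many random points do not determine the volume of a convex body. Detecting convex structure through radial statistics is an idea that appears in De, Nadimpalli and Servedio~(2023).

\section{Constructing a confidence band in $\R^d$}

Let $\FF_d$ be the class of upper semicontinuous log-concave densities on $\R^d$, and let $X_1,\ldots,X_n$, $n\ge2$, be i.i.d.\ from $f\in\FF_d$. We write $\phi=\log f$, $F$ and $G$ for the distributions with densities $f$ and $g$, and $F_n$ for the empirical distribution. Further, $B$ is the closed unit ball, $|A|$ is the volume of $A$, and $Z$ is a standard Gaussian vector with density $\gamma$. We fix $\alpha\in(0,1/8]$. {\sl The positive constants $c$ and $C$ depend only on $\alpha$, and never on $d$.} For $t>0$ put
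$$
\bar t:=\min(t,1),\qquad \Psi(t):=\min\Bigl\{d,\ \sqrt{d\,\log(2d)\,\log(2d/\bar t\,)}\Bigr\}.
$$
Thus $\Psi$ is non-increasing, $\Psi(t)\ge c\log(2d)$ for all $t$, and $\Psi(t)\le2\sqrt d\log(2d)$ for $t\ge1/d$.

\subsection{A confidence set for $F$}

On the line it suffices to check the probability content of intervals. In $\R^d$ the convex sets are too numerous for this, so we use a library of sets that are generated by polynomial maps. A {\sl cell} is a cube $z+[0,1)^d$ with $z\in\mathbb Z^d$. For integers $k\ge0$ and $R\ge1$ we define a finite family $\PP_{k,R}$ of unions of cells in $[-R,R)^d$.

\begin{itemize}
\item Let $k\ge1$. A polynomial map $\Pi:\R^d\to\R^d$ of degree at most $k$ has $N_k:=d\binom{d+k}{k}$ coefficients in the orthonormal Hermite basis. For each $\Pi$ whose coefficients are multiples of $1/(RN_k)$ in $[-R,R]$, and each $j\in\{0,\ldots,R\}$, take the union of the cells $Q$ with $2^{-j-1}<\Pr\{\Pi(Z)\in Q\}\le2^{-j}$.
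\item Let $k=0$. For each nonempty set of at most $6^d$ lattice points in $[-R,R]^d$, take the union of the cells that meet its convex hull.
\end{itemize}
Let $\cA_{k,R}$ consist of the sets $\{y:Ly\in P\}\cap H\cap H'$, where $L:\R^d\to\R^d$ is affine, $P\in\PP_{k,R}$, and $H,H'$ are closed half-spaces. Here and below $\R^d$ counts as a half-space. Set
$$
\alpha_{k,R}:=\frac{\alpha}{(k+1)(k+2)R(R+1)},\qquad
\eta_{k,R}^2:=\frac4n\log\frac{8\,\#\PP_{k,R}\,(8Rn)^{(d+2)^2}}{\alpha_{k,R}},
$$
$$
\CC_n(\alpha):=\Bigl\{G:\ \bigl|\sqrt{G(A)}-\sqrt{F_n(A)}\bigr|\le\eta_{k,R}\ \mbox{ for all $k,R$ and all }A\in\cA_{k,R}\Bigr\}.
$$
The confidence limits $\hat\ell(x)$ and $\hat u(x)$ are the infimum and the supremum of $\log g(x)$ over all $g\in\FF_d$ with $G\in\CC_n(\alpha)$.

\begin{Proposition}\label{cover}
For every $f\in\FF_d$ the event $F\in\CC_n(\alpha)$ has probability at least $1-\alpha$. On this event $\hat\ell(x)\le\log f(x)\le\hat u(x)$ for all $x\in\R^d$.
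\end{Proposition}

{\bf Remarks: 1.} The band is affine equivariant and has no tuning parameter. The Bonferroni weights range over the complexity of the test sets, whereas in Walther et al.~(2022) they range over scales.

{\bf 2.} All statements about the width below are deterministic consequences of $F\in\CC_n(\alpha)$.

\subsection{What the confidence set detects}

Every convex body nearly contains a large set from the library, and only a small part of the library is needed for this:

\begin{Lemma}\label{inner}
For every $t>0$ there is a pair $(k,R)$ with $n\eta_{k,R}^2\le e^{C\Psi(t)}\log n$ and the following property. For every convex body $K$ some invertible affine image $P$ of a member of $\PP_{k,R}$ satisfies
$$
|P\cap K|\ge e^{-C\Psi(t)}|K|,\qquad |P\setminus K|\le\frac{\bar t}{20}\,|P\cap K|.
$$
\end{Lemma}

A concave function exceeds an affine function on a convex set. Therefore, if one log-concave member of $\CC_n(\alpha)$ has enough mass above a log-affine function, then so does any other:

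\begin{Lemma}\label{transfer}
There is a constant $C$ such that the following holds with $\kappa(t):=e^{C\Psi(t)}$. Let $f,g\in\FF_d$ with $F,G\in\CC_n(\alpha)$, let $h$ be affine, $H$ a half-space, $t>0$, and $p:=F(\{\phi\ge h+t\}\cap H)$. If $n\bar t^{\,2}p\ge\kappa(t)\log n$, then
$$
\int_H(g-e^h)_+\ \ge\ \bar t\,p/\kappa(t).
$$
\end{Lemma}

Exchanging $f$ and $g$ shows that if $\phi\le h$ everywhere, then
\begin{equation}\label{back}
G\{\log g\ge h+u\}\ \le\ \frac{\kappa(u)\log n}{n\,\bar u^2}\qquad\mbox{for all }u>0.
\end{equation}

\section{Statistical performance}

Let $x$ be an interior point of the support of $f$. An interval computed from $m$ observations is {\sl honest at $x$} if for every $g\in\FF_d$ it contains $\log g(x)$ with $\Pr_g$-probability at least $1-\alpha$. Our benchmark is
$$
w_m(f,x):=\inf\bigl\{t:\ \mbox{some such interval has length at most $t$ with $\Pr_f$-probability at least }\tfrac12\bigr\}.
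$$
The interval may be tailored to $f$ and $x$. This is the benchmark of Cai, Low and Xia~(2013) with the median in place of the mean, since intervals for a log density can be unbounded. We bound it in terms of the smallest mass of a cap of height $t$ at $x$,
$$
p(x,t):=\inf\bigl\{F\{\phi>h\}:\ h\mbox{ affine},\ h(x)=\phi(x)-t\bigr\},
$$
which is non-decreasing in $t$.

\begin{Lemma}\label{oracle}
If $w_m(f,x)\le t$, then $m\,\bar t^{\,2}\,p(x,2t)\ge c$.
\end{Lemma}

\begin{Theorem}\label{upper}
Let $f\in\FF_d$. On the event $F\in\CC_n(\alpha)$ the following statements hold for all $x$ in the interior of the support, all $t>0$ and all $m\ge1$.
\begin{enumerate}
\item[(a)] If $n\bar t^{\,2}p(x,t)\ge e^{C\Psi(t)}\log n$, then $\hat\ell(x)\ge\phi(x)-2t$. If $M\ge26$ and $n\bar t^{\,2}p(x,t)\ge e^{C(d/M+\Psi(t))}\log n$, then $\hat u(x)-\hat\ell(x)\le Mt$.
\item[(b)] If $w_m(f,x)\le t$, $M\ge52$ and
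$$
\frac n{\log n}\ \ge\ m\,\exp\Bigl\{C\Bigl(\frac dM+\Psi(t)\Bigr)\Bigr\},
$$
then $\hat u(x)-\hat\ell(x)\le Mt$.
\end{enumerate}
\end{Theorem}

Neither term in the exponent can be dropped, whatever procedure is used:

\begin{Theorem}\label{lower}
\begin{enumerate}
\item[(a)] Let $1\le M\le c\sqrt d/\log(2d)$ and $t\in[1/d,1]$. There is an $m\le e^d$ with the following property. For every $n\le m\,e^{cd/M}$ and every interval from $n$ observations that is honest at $0$, there is an $f\in\FF_d$ with
$$
w_m(f,0)\le t\qquad\mbox{and}\qquad\Pr_f\{\mbox{length}>Mt\}>\tfrac12 .
$$
\item[(b)] Let $C\le n\le e^{cd}$. For every interval from $n$ observations that is honest at $0$, there is an $f\in\FF_d$ with $w_m(f,0)\le m^{-1/5}$ for all $m\ge d^{\,C}$ and
$$
\Pr_f\Bigl\{\mbox{length}>\tfrac12\exp\bigl(-C(\log n)^2/d\bigr)\Bigr\}>\tfrac12 .
$$
\end{enumerate}
\end{Theorem}

In the range of Theorem~\ref{lower}(a) we have $\Psi(t)\le Cd/M$, so for $M\ge52$ the two theorems match and give (\ref{trade}). In Theorem~\ref{lower}(b) the tailored interval reaches a small length $t$ with a number of observations that is polynomial in $d/t$, while a single procedure needs $\log n\ge c\min\{d,\sqrt{d\log(1/t)}\}$. This agrees with $\Psi(t)$ up to a factor of order $\log(2d)$.

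The theorems also compare widths at equal sample sizes. By Lemma~\ref{oracle}, Theorem~\ref{upper}(a) and the monotonicity of $p$,
$$
\hat u(x)-\hat\ell(x)\ \le\ e^{Cd}\sqrt{\log n}\;w_n(f,x)
$$
whenever the right side is at most 1. Conversely, Theorem~\ref{lower}(b) with $m=n=\lfloor e^{\beta d}\rfloor$ and a small constant $\beta$ shows that for large $d$ every honest interval is $e^{cd}$ times longer than the benchmark at some $f$. So the best adaptation constant is exponential in $d$.

Nevertheless, in the worst case the band loses no factor that grows with $d$:

\begin{Theorem}\label{minimax}
Put $\rho_n:=d\,(\log n/n)^{2/(d+4)}$. For every $f\in\FF_d$, on the event $F\in\CC_n(\alpha)$,
$$
F\bigl\{x:\ \hat u(x)-\hat\ell(x)>A\rho_n\bigr\}\le C/A\qquad\mbox{for all }1\le A\le1/\rho_n .
$$
Conversely, $w_n(\gamma,x)\ge c\,d\,n^{-2/(d+4)}$ for all $x$, $n$ and $d$.
\end{Theorem}

\section{Some examples}

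Suppose that near $x$ the function $\phi(y)$ differs from an affine function by at most a multiple of $|y-x|^\beta$, where $\beta\in[1,2]$. Every cap of small height $t$ then contains half of a ball with radius of order $t^{1/\beta}$. For fixed $f$, Theorem~\ref{upper}(a) gives the width $O((\log n/n)^{\beta/(2\beta+d)})$. For $d=1$ this establishes for the present band the behavior that Walther et al.~(2022) conjectured for theirs. If $\phi$ is affine near $x$, then the width is $O(\sqrt{\log n/n})$.

When $d$ is large, the required sample size depends strongly on $f$. At the Gaussian density, Theorem~\ref{minimax} shows that any honest interval of length 1 needs $(cd)^{d/2}$ observations. Now let $f$ be, in unknown affine coordinates, the product of a univariate standard Gaussian density and the uniform density on a convex body in $\R^{d-1}$, and let $x$ be its mean. Fact~\ref{lc} below gives $p(x,t)\ge c\sqrt t$ for $t\le1$. Taking $t=1/d$ and $M=26\sqrt d$ shows that the band has width at most $26/\sqrt d$ at $x$ from $\exp(C\sqrt d\log(2d))$ observations.

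\section{Discussion}

The two confidence limits rest on different kinds of evidence. A lower bound for $f(x)$ is certified by a cap, which is convex, and Lemma~\ref{inner} finds a usable part of any convex set at a subexponential cost. An upper bound is certified by the points whose tangent planes pass close to $(x,\phi(x))$. These points form a set that is only star-shaped. The proof of Theorem~\ref{lower}(a) scatters it over exponentially many directions, where only a procedure that knows $f$ can find it. Any other procedure has to move a fraction $1/M$ of the way towards $x$, which costs a factor $(1-1/M)^d$ in volume.

Our results concern sample size, and we have no efficient algorithm for the band. We have not determined the trade-off for $M$ beyond $\sqrt d/\log d$, nor the exact logarithmic factor in $\Psi$.

\section{Proofs}

We will use the following standard facts, see e.g.\ Section~5 of Lov\'asz and Vempala~(2007).

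\begin{Fact}\label{lc}
A half-space that contains the mean of a log-concave distribution has probability at least $1/e$. A real log-concave random variable satisfies $\E Y^2\le C(\E|Y|)^2$.
\end{Fact}

\subsection{Proof of Proposition~\ref{cover}}

Suppose that a class of sets has at most $\Delta$ traces on any $2n$ points. The relative deviation inequalities of Vapnik and Chervonenkis (Theorem~5.1 in Boucheron, Bousquet and Lugosi, 2005) state that with probability at least $1-\alpha'$ all its members satisfy
$$
|F(A)-F_n(A)|\le2\sqrt{\max(F(A),F_n(A))\,\log(8\Delta/\alpha')/n}.
$$
This implies $|\sqrt{F(A)}-\sqrt{F_n(A)}|\le2\sqrt{\log(8\Delta/\alpha')/n}$.

Whether $Ly_i\in P$ is determined by comparing the coordinates of $Ly_i$ with the integers $j\in[-R,R]$. For one coordinate, the outcomes of these comparisons form the trace of a half-space on the $2n(2R+1)$ points $(y_i,j)\in\R^{d+1}$. By Sauer's lemma there are at most $(8Rn)^{d+2}$ such traces, and the same bound applies to $H$ and to $H'$. Hence $\Delta\le\#\PP_{k,R}\,(8Rn)^{(d+2)^2}$ for $\cA_{k,R}$. The claim follows from $\sum\alpha_{k,R}=\alpha$. $\Box$

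\subsection{Proof of Lemma~\ref{inner}}

Write $\Psi=\Psi(t)$. By John's theorem we may assume $4d^2B\subset K\subset4d^3B$. Then $K_0:=(1-\frac1{2d})K$ satisfies
\begin{equation}\label{margin}
|K_0|\ge|K|/2,\qquad K_0+2dB\subset K .
\end{equation}

{\sl The case $\Psi=d$.} Take $k=0$ and $R=4d^3$, so that $\log\#\PP_{0,R}\le d\,6^d\log(2R+1)\le e^{Cd}$. A maximal 1-separated subset of the unit sphere has at most $3^d$ points, and its convex hull contains $B/2$. By Macbeath~(1951), the largest volume fraction of an inscribed polytope with a given number of vertices is smallest for the ball. So $K_0$ contains a polytope with at most $3^d$ vertices and volume at least $2^{-d}|K_0|$. Replace each vertex by the $2^d$ corners of its cell. The resulting $P\in\PP_{0,R}$ contains the polytope and lies in $K_0+2\sqrt dB\subset K$.

{\sl The case $\Psi<d$.} Put $s:=\Psi/d$, $R:=\lceil100d^3/\bar t\,\rceil$ and $k:=\lceil2s^{-1}\log R\rceil$. Then $k\log(2d)\le C\Psi$, hence $N_k\le d(d+1)^k\le e^{C\Psi}$. The bound on $\eta_{k,R}$ follows from $\#\PP_{k,R}\le(R+1)(2R^2N_k+1)^{N_k}$.

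By Brenier's theorem there is a convex function whose gradient $T$ maps $Z$ to the uniform distribution on $K_0$. The absolutely continuous part $\nabla T$ of its Hessian satisfies $\det\nabla T=|K_0|\gamma$ almost everywhere, see Theorem~4.4 in McCann~(1997). Apply the Ornstein--Uhlenbeck semigroup:
$$
T_s(z):=\E\,T(z_s),\qquad z_s:=e^{-s}z+\sqrt{1-e^{-2s}}\,Z .
$$
This is a smooth map into $K_0$. The singular part of the Hessian is positive semidefinite, so $\nabla T_s(z)\succeq e^{-s}\E\nabla T(z_s)\succ0$, and $T_s$ is injective. The concavity of $\log\det$ and $\E|z_s|^2\le|z|^2+2sd$ give
$$
\log\det\nabla T_s(z)\ \ge\ -sd+\log|K_0|+\E\log\gamma(z_s)\ \ge\ -2sd+\log|K_0|+\log\gamma(z).
$$
Therefore
\begin{equation}\label{dens}
\mbox{the density of $T_s(Z)$ is at most }2e^{2\Psi}/|K| .
\end{equation}

The semigroup multiplies Hermite coefficients of degree $j$ by $e^{-sj}$. Truncating $T_s$ at degree $k$ thus causes an $L^2$-error of at most $4d^3e^{-sk}\le1/R$, and rounding the coefficients adds at most $1/R$. We obtain an admissible polynomial map $\Pi$ with
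$$
\Pr\{|\Pi(Z)-T_s(Z)|>1/d\}\ \le\ \delta:=4d^2/R^2 .
$$
Let $\nu$ be the law of $\Pi(Z)$. Call a cell good if it lies in $K$ and bad otherwise. By (\ref{margin}) the bad cells have total $\nu$-mass at most $\delta$. Put $\theta_0:=1/(4|K|)$ and $\theta_1:=64e^{2\Psi}/|K|$. The good cells with $\nu(Q)\le\theta_0$ have total mass at most $1/4$. There are at most $1/\theta_1$ cells with $\nu(Q)>\theta_1$, and the $1/d$-neighborhood of a cell has volume at most $e^2$. So by (\ref{dens}) these cells have total mass at most $\delta+15/64$.

Hence the good cells with $\theta_0<\nu(Q)\le\theta_1$ have total mass at least $1/2$. They fall into at most $\log_2(\theta_1/\theta_0)+2\le13d$ dyadic classes, so those in some class $j$ have mass at least $1/(26d)$. Here $j\le\log_2(4|K|)\le R$. Let $P\in\PP_{k,R}$ be the set defined by $\Pi$ and $j$. It contains at least $\max(2^j,1/\theta_1)/(26d)$ good cells and at most $2^{j+1}\delta$ bad cells. Both claims follow, since $52d\delta\le\bar t/20$. $\Box$

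\subsection{Proof of Lemma~\ref{transfer}}

For $a\in\R$ consider the compact convex set
$$
K_a:=\{\phi\ge h+t\}\cap H\cap\{\phi\ge a\ge h-1\}.
$$
By Fubini's theorem, $\int e^a|K_a|\,da$ is the integral of $f-e^{h-1}$ over $\{\phi\ge h+t\}\cap H$, which is at least $p/2$. By the Brunn--Minkowski inequality, $v(a):=|K_a|^{1/d}$ is concave where $K_a\neq\emptyset$. The function $e^av(a)^d$ is upper semicontinuous and vanishes at $\pm\infty$. Fix $a$ at which it is maximal. Then $v(a+u)\le v(a)e^{-u/d}$ for all $u$, and concavity improves this to $v(a+u)\le v(a)(1-u/d)_+$. Since $\int e^u(1-u/d)_+^d\,du=e^dd!/d^d\le e\sqrt d$, the body $K:=K_a$ satisfies $e^a|K|\ge p/(6\sqrt d)$.

Take $P$ from Lemma~\ref{inner} and set $A:=P\cap H\cap\{h\le a+1\}\in\cA_{k,R}$. Then $A\cap K=P\cap K$, so
$$
F(A)\ge e^a|P\cap K|\ge e^{-C\Psi(t)}p,
$$
$$
\int_Ae^h\ \le\ e^{-t}F(A\cap K)+e^{a+1}|P\setminus K|\ \le\ \Bigl(e^{-t}+\frac{e\bar t}{20}\Bigr)F(A)\ \le\ (1-0.4\,\bar t\,)F(A).
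$$
If the constant in $\kappa$ is large enough, then the hypothesis gives $\eta_{k,R}\le\bar t\sqrt{F(A)}/20$. As $\sqrt{G(A)}\ge\sqrt{F(A)}-2\eta_{k,R}$, we get $G(A)\ge(1-0.2\,\bar t\,)F(A)$. Thus $\int_A(g-e^h)\ge0.2\,\bar t\,F(A)$. $\Box$

\subsection{Proof of Lemma~\ref{oracle}}

Fix an affine function $h_x\ge\phi$ with $h_x(x)=\phi(x)$. We first select a convenient cap.

\begin{Lemma}\label{cap}
For every $t>0$ there is an affine $h$ with $h(x)=\phi(x)-t$ such that $\psi:=(\phi-h)_+$ satisfies
$$
F\{\psi>0\}\le e\,p(x,t),\qquad\int\psi\,dF\le e\,t\,p(x,t),\qquad\int\psi^2dF\le Ct^2p(x,t).
$$
Moreover, $F(\{\phi\ge h_x-4t\}\cap H)\ge p(x,t)/10$ for every half-space $H$ that contains $x$.
\end{Lemma}

\noindent{\bf Proof:} As a function of the slope of $h$, the integral $\int(\phi-h)_+dF$ is finite and convex. It is coercive because $x$ is an interior point. It is differentiable because $\{\phi=h\}$ is a null set, the concave function $\phi-h$ being positive at $x$. At a minimizer its gradient vanishes, which means that $x$ is the mean of $F$ conditioned on the cap $K:=\{\phi>h\}$.

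Any other cap of height $t$ contains the intersection of $K$ with a half-space through $x$. So $p(x,t)\le F(K)\le e\,p(x,t)$ by Fact~\ref{lc}. On $K$ we have $0<\psi\le h_x-h$, and conditionally on $K$ the variable $h_x-h$ is log-concave with mean $t$. This gives the two moment bounds. By Markov's inequality and Fact~\ref{lc}, the set $K\cap H\cap\{h_x-h\le4t\}$ has mass at least $(1/e-1/4)F(K)$, and on this set $\phi\ge h_x-4t$. $\Box$
\medskip

Let $\psi\ge0$ be such that $g:=fe^{-\psi}/z$ belongs to $\FF_d$, where $z=\int e^{-\psi}dF$. The squared $L^2$-distance from $\sqrt f$ to the line through $\sqrt g$ is $1-(\int\sqrt{fg})^2$. Hence the total variation distance between the two $m$-samples satisfies
$$
{\rm TV}^2\ \le\ 1-\Bigl(\int\sqrt{fg}\Bigr)^{2m}\ \le\ m\int(1-e^{-\psi/2})^2dF .
$$
If ${\rm TV}<1/4$, then under $f$ an honest interval contains both $\log f(x)$ and $\log g(x)$ with probability greater than $1/2$, and so $|\log f(x)-\log g(x)|\le w_m(f,x)\le t$.

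Suppose first that $p:=p(x,2t)\le1/(8e)$, and take $\psi$ from Lemma~\ref{cap} with height $2t$. Then $fe^{-\psi}=\min(f,e^h)$ is log-concave and $1-z\le\min(2t,1)/8$. Thus $\log g(x)\le\phi(x)-3t/2$. It follows that $1/16\le{\rm TV}^2\le Cm\bar t^{\,2}p$.

If $p>1/(8e)$, then it suffices to show $t\ge c/\sqrt m$. Let $\psi(y)$ be the multiple of $|y_1-x_1|$ with $\int\psi\,dF=a$. Fact~\ref{lc} gives $\int\psi^2dF\le Ca^2$. For $a=c/\sqrt m$ we obtain ${\rm TV}<1/4$ and $z\le e^{-a/2}$, hence $t\ge\log g(x)-\phi(x)\ge a/2$. $\Box$

\subsection{Proof of Theorem~\ref{upper}}

Part (b) follows from Lemma~\ref{oracle} and from part (a) applied with $2t$ and $M/2$. To prove (a), let $g\in\FF_d$ with $G\in\CC_n(\alpha)$. Write $p=p(x,t)$, $\kappa=\kappa(t)$ and $\epsilon=\kappa\log n/n$.

If $\log g(x)<\phi(x)-2t$, then $\log g$ has an affine majorant $h$ with $h(x)=\phi(x)-2t$. Since $F\{\phi\ge h+t\}\ge p$, Lemma~\ref{transfer} gives $\int(g-e^h)_+>0$, which is absurd. This proves the claim about $\hat\ell$.

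For the upper limit put $s:=4t$, $\xi:=\log g-h_x$ and $H:=\{h_x\le h_x(x)\}$. Lemma~\ref{cap}, and Lemma~\ref{transfer} with $h=h_x-2s$ and margin $s$, yield
\begin{equation}\label{excess}
\int_H\bigl(1-e^{-(\xi+2s)}\bigr)_+\,dG\ \ge\ \frac{\bar s\,p}{10\kappa}.
\end{equation}
By (\ref{back}) we have $G\{\xi\ge u\}\le\epsilon/\bar u^2$ for $u\ge s$, and integration gives $\int_{\{\xi\ge s\}}\min(\xi,1)\,dG\le2\epsilon/\bar s$. The integrand in (\ref{excess}) is at most $3\min(\xi,1)$ on $\{\xi\ge s\}$, and it is at most $3\bar s$ on the layer $E:=H\cap\{-2s\le\xi<s\}$. Therefore
$$
G(E)\ \ge\ \frac p{30\kappa}-\frac{2\epsilon}{\bar s^2}.
$$

Let $\lambda:=12/(M-2)\le1/2$ and suppose $\xi(x)\ge(M-2)t=3s/\lambda$. For $y\in E$ put $y':=(1-\lambda)y+\lambda x$. Concavity gives $\xi(y')\ge s>\xi(y)$, and $y\in H$ gives $h_x(y')\ge h_x(y)$. So $g(y')\ge g(y)$, and
$$
(1-\lambda)^dG(E)\ \le\ G\{\xi\ge s\}\ \le\ \epsilon/\bar s^2 .
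$$
The last two displays imply $n\bar t^{\,2}p\le90\kappa^2e^{26d/M}\log n$. This contradicts the hypothesis if $C$ is large. Hence $\hat u(x)\le\phi(x)+(M-2)t$. $\Box$

\subsection{Proof of Theorem~\ref{lower}}

Both parts use a random density that cannot be distinguished from a radial one. We will use the following properties of a Poisson process $\Theta$, see Theorems~18.7 and 20.4 in Last and Penrose~(2018). The exponential bound follows from the modified logarithmic Sobolev inequality of Wu~(2000) by Herbst's argument.

\begin{Fact}\label{poisson}
Suppose that adding a point $\theta$ changes the bounded functional $\zeta(\Theta)$ by at most $a(\theta)$, and let $v$ be the integral of $a^2$ against the intensity. Then ${\rm Var}\,\zeta\le v$. If adding points never increases $\zeta$, then $\E e^{u(\zeta-\E\zeta)}\le e^{u^2v/2}$ for $u\ge0$. Bounded functionals with this monotonicity are positively correlated.
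\end{Fact}

Let $\mu$ be the uniform distribution on $B$. Let $b$ be large with $b^2\le d/32$, and put $r_0:=1-b^2/d$, so that $\mu(r_0B)\le e^{-b^2}$. Let $\Theta$ have intensity $N\gamma$ with $N\le e^{0.51b^2}$, and define the random seminorm
$$
\|y\|:=\max_{\theta\in\Theta}|\langle\theta,y\rangle|/b\qquad(\max\emptyset:=0).
$$
Consider a weight $W(y)=\omega(|y|,\|y\|)\in[0,1]$, where $\omega(r,\cdot)$ is non-increasing, and is positive and constant on $[0,0.9]$ when $r\ge r_0$. Put $\zeta:=\int W d\mu$, $\bar W:=\E W$ and $\bar\zeta:=\E\zeta$, and assume $\bar\zeta\ge1/4$. Let $f_\Theta$ and $\bar f$ be the densities on $B$ that are proportional to $W$ and to $\bar W$.

\begin{Lemma}\label{plant}
${\rm Var}\,\zeta\le e^{-b^2/8}$. If $n\le e^{b^2/20}$, then the total variation distance between $\E f_\Theta^{\otimes n}$ and $\bar f^{\otimes n}$ is at most $Ce^{-b^2/80}$.
\end{Lemma}

\noindent{\bf Proof:} Fact~\ref{poisson} applies with $a(\theta)=e^{-b^2}+\mu\{y:|\langle\theta,y\rangle|>0.9b\}$. Independent points $y,y'$ from $\mu$ satisfy $|\langle y,y'\rangle|\le1/4$ except with probability $2e^{-d/32}$. In that case $|y\pm y'|^2\le5/2$, so a standard Gaussian $\theta$ has both $|\langle\theta,y\rangle|$ and $|\langle\theta,y'\rangle|$ above $0.9b$ with probability at most $4e^{-0.648b^2}$. Hence
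\begin{equation}\label{v}
v\ \le\ 2N\bigl(e^{-2b^2}+2e^{-d/32}+4e^{-0.648b^2}\bigr)\ \le\ e^{-b^2/8}.
\end{equation}
The variable $Y:=(\zeta/\bar\zeta)^n\le\exp(n(\zeta-\bar\zeta)/\bar\zeta)$ satisfies $\E Y\ge1$ and $\E Y^2\le e^{32n^2v}$. Thus $\E|Y-1|\le Ce^{-b^2/80}$.

With respect to $\mu^{\otimes n}$ the mixture has density $q=\E[\zeta^{-n}\prod_iW(y_i)]$. The function $q':=\bar\zeta^{-n}\E\prod_iW(y_i)$ is within $\E|Y-1|$ of $q$ in $L^1$. By positive correlation $q'\ge\prod_i(\bar W(y_i)/\bar\zeta)$, and the difference has integral $\E Y-1$. $\Box$
\medskip

In each part we will find a $g\in\FF_d$ within total variation distance $Ce^{-b^2}$ of $\bar f$. We will also find a set of {\sl good} $\Theta$, of probability at least $0.9$, for which $f_\Theta$ has the claimed benchmark and $|\log f_\Theta(0)-\log g(0)|$ exceeds the claimed length. This suffices. Indeed, draw $\Theta$ and then $n\le e^{b^2/20}$ observations from $f_\Theta$. By Lemma~\ref{plant}, with probability at least $0.9-2\alpha-Ce^{-b^2/80}>1/2$ the process is good and an honest interval contains both $\log f_\Theta(0)$ and $\log g(0)$. So the latter event has probability greater than $1/2$ for some fixed good $\Theta$. In both parts a good $\Theta$ is required to satisfy
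\begin{equation}\label{zeta}
|\zeta-\bar\zeta|\le e^{-b^2/20},
\end{equation}
which by Chebyshev's inequality holds with probability close to 1.
\medskip

\noindent{\bf Proof of (a):} Put $\varepsilon:=1/400$, $\sigma:=t/8$, $\Lambda:=10M$, $b^2:=\varepsilon d/(2\Lambda)$, $N:=e^{(1/2-2\varepsilon)b^2}$ and $m:=\lceil e^{8\varepsilon b^2}\rceil$. Then $m\,e^{cd/M}\le e^{b^2/20}$. If the constant in the bound on $M$ is small, then $d$ is large and $\varepsilon b^2$ exceeds any prescribed multiple of $\sqrt d\log d$. So powers of $d$ and factors $e^{C\Psi(\sigma)}$ are negligible against $e^{\varepsilon b^2}$. Define
$$
W(y):=\exp\bigl(-\sigma\max\{\beta(|y|),\|y\|\}\bigr),\qquad\beta(r):=1-\Lambda(1-r^2).
$$
We have $1-\varepsilon\le\beta\le1$ on $[r_0,1]$, and $\Pr\{\|y\|>1\}\le2e^{-2\varepsilon b^2}$ on $B$. Hence the assumptions on $W$ hold. The density $f_\Theta$ is log-concave with its maximum at 0, and $W(0)=1$.

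{\sl Step 1: the alternative.} Let $\bar\Phi$ be the standard normal tail function. For $r=|y|\in[r_0,1]$ we have $\bar W(y)=e^{-\sigma\beta(r)}(1-\chi(r))$ with
$$
\chi(r)=\int_0^\infty\sigma e^{-\sigma u}\Bigl[1-\exp\Bigl\{-2N\bar\Phi\Bigl(\frac{b(\beta(r)+u)}r\Bigr)\Bigr\}\Bigr]du .
$$
The argument $z$ of $\bar\Phi$ is at least $(1-\varepsilon)b$, where $Ne^{-z^2/2}\le e^{-\varepsilon b^2}$. Its first two derivatives in $r$ are bounded by $d^{\,C}(1+z)$. So $\chi$, $\chi'$ and $\chi''$ are bounded by $d^{\,C}e^{-\varepsilon b^2}$, which is negligible against $\sigma$. Consequently $V(r):=\sigma\beta(r)-\log(1-\chi(r))$ is convex on $[r_0,1]$, with $0\le V\le2\sigma$ and $1.5\sigma\Lambda\le V'\le3\sigma\Lambda$.

Continue $V$ to $[0,r_0]$ by its tangent at $r_0$, and let $g$ be proportional to $e^{-V(|y|)}$ on $B$. Then $g\in\FF_d$ and $V(0)\le-\sigma\Lambda$. Since $3\sigma\Lambda\le d/4$, the $\mu$-integral of $e^{-V}$ over $r_0B$ is at most $Cr_0^d\le Ce^{-b^2}$. Thus $g$ is within $Ce^{-b^2}$ of $\bar f$, and $\int e^{-V}d\mu$ is within $Ce^{-b^2}$ of $\bar\zeta$. Under (\ref{zeta}) we get
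$$
\log g(0)-\log f_\Theta(0)\ \ge\ \sigma\Lambda-Ce^{-b^2/20}\ >\ Mt .
$$

{\sl Step 2: the hidden set.} Let $S:=\{y\in B:1<\|y\|\le2\}$. For $1-1/d\le|y|\le1$ we have $\Pr\{y\in S\}\ge cN\bar\Phi(b/|y|)\ge c\,e^{-2\varepsilon b^2}/b$. Also ${\rm Var}\,\mu(S)\le e^{-b^2/8}$ by Fact~\ref{poisson} and (\ref{v}). Hence, with probability at least $0.9$, (\ref{zeta}) holds together with
$$
\mu(S)\ge e^{-3\varepsilon b^2},\qquad\mu\{\|y\|\le1\}\ge1/2 .
$$
Call such a $\Theta$ good, fix it and write $f=f_\Theta$. Then $F(S)\ge e^{-3\varepsilon b^2}/2$. The symmetric set $B\cap\{\|y\|\le1\}$ has $F$-mass at least $1/3$, and on it $\phi\ge\phi(0)-\sigma$. So $p(0,2\sigma)\ge1/6$. Put $\rho:=1-1/d$. For $y\in S$ we have $W(y)=e^{-\sigma\|y\|}$ and $W(\rho y)\le e^{-\sigma\rho\|y\|}$, whence
\begin{equation}\label{fS}
F(\rho S)\le\rho^de^{2\sigma/d}F(S).
\end{equation}

{\sl Step 3: the tailored interval.} Given $m$ observations, consider the densities $f_1\in\FF_d$ whose distribution $F_1$ lies in $\CC_m(\alpha/2)$ and is within $(\alpha m)^{-1/2}$ of the empirical distribution on $S$ and on $\rho S$. By Proposition~\ref{cover} and Chebyshev's inequality, the interval spanned by their values $\log f_1(0)$ is honest. Suppose that $f$ is one of these densities, which has $\Pr_f$-probability at least $1-\alpha$, and let $f_1$ be another.

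Theorem~\ref{upper}(a) gives $\log f_1(0)\ge\phi(0)-4\sigma$. By (\ref{back}) with $h\equiv\phi(0)$, the set $\{f_1\ge e^\sigma f(0)\}$ has $F_1$-mass at most $e^{-4\varepsilon b^2}$. Write $\log f_1(0)=\phi(0)+\sigma+u$. For $y$ outside that set, log-concavity gives
$$
f_1(\rho y)\ \ge\ f_1(y)^{1-1/d}f_1(0)^{1/d}\ \ge\ e^{u/d}f_1(y).
$$
Integrating over $S$ and using (\ref{fS}), we obtain
$$
\rho^de^{u/d}\bigl(F(S)-Ce^{-4\varepsilon b^2}\bigr)\ \le\ F_1(\rho S)\ \le\ \rho^de^{2\sigma/d}F(S)+Ce^{-4\varepsilon b^2}.
$$
As $\rho^d\ge1/4$, this yields $u\le2\sigma+Cde^{-\varepsilon b^2}\le3\sigma$. So the interval has length at most $8\sigma=t$, and $w_m(f,0)\le t$. $\Box$
\medskip

For part (b) we need a consequence of the geometric Kannan--Lov\'asz--Simonovits lemma.

\begin{Fact}\label{nsv}
Let $F$ be uniform on a convex body $K$, let $D\subset K$ be a convex body and $\lambda>0$. Then $1-F(D+\lambda(D-D))\le(1-F(D))^{1+\lambda}$.
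\end{Fact}

Indeed, if $y\in K$ is outside $D+\lambda(D-D)$, then $D$ occupies at most a fraction $1/(1+\lambda)$ of any segment that contains $y$. Nazarov, Sodin and Volberg~(2003) bound the measure of the set of such points by $(1-F(D))^{1+\lambda}$.
\medskip

\noindent{\bf Proof of (b):} Put $b^2:=20\log n$, $N:=1/(2\bar\Phi(b))$ and $W(y):=1(\|y\|\le1)$. Then $f_\Theta$ is uniform on a symmetric convex body $K$, and $\bar W(y)=e^{-V(|y|)}$ with $V(r)=\bar\Phi(b/r)/\bar\Phi(b)$. Since $b^2\ge2$, the function $V$ is convex and increasing on $[0,1]$. Let $g$ be proportional to $\exp(-V(\max(|y|,r_0)))$ on $B$. It is log-concave and within $Ce^{-b^2}$ of $\bar f$. Call $\Theta$ good if it has at most $e^d$ points and satisfies (\ref{zeta}). The normal hazard rate at $z\ge1$ is at most $2z$, so $V(r_0)\ge\exp(-Cb^4/d)\ge n^{-1/2}$. For good $\Theta$ it follows that
$$
\log f_\Theta(0)-\log g(0)\ \ge\ V(r_0)-C/n\ >\ \tfrac12\exp(-C(\log n)^2/d).
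$$

It remains to bound the benchmark of $f=f_\Theta$ for good $\Theta$. Consider the sets $K\cap H$ for half-spaces $H$, and the translates of $\rho K$ with $\rho=1-1/d$. As $K$ is bounded by a sphere and at most $2e^d$ hyperplanes, this class has at most $(Cme^d)^{d+1}$ traces on $2m$ points. By the inequality in the proof of Proposition~\ref{cover}, requiring agreement with the empirical distribution on this class up to $\epsilon/2$, where $\epsilon:=Cd\sqrt{\log m/m}$, defines a $1-\alpha$ confidence set. It therefore suffices to bound $\log f_1(0)$ for all $f_1\in\FF_d$ whose distribution $F_1$ is within $\epsilon$ of $F$ on the class. Put $\tilde f:=|K|f_1$ and $\delta:=\sqrt{d\epsilon}$.

On some open half-space with 0 on its boundary we have $f_1\le f_1(0)$. Its intersection with $K$ has $F_1$-mass at least $1/2-\epsilon$, so $\tilde f(0)\ge1-2\epsilon$.

For the upper bound let $Y$ be uniform on $K$. The constraints give
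\begin{equation}\label{homo}
\E\tilde f(Y)\ge1-\epsilon,\qquad\E\tilde f(\rho Y+(1-\rho)z)\le1+4\epsilon\quad\mbox{for all }z\in K .
\end{equation}
First let $z$ maximize $\tilde f$ on $K$, with value $a$. Log-concavity gives
$$
\tilde f(\rho y+(1-\rho)z)\ \ge\ \tilde f(y)\bigl(1+d^{-1}\log(a/\tilde f(y))\bigr),
$$
hence $\E[\tilde f(Y)\log(a/\tilde f(Y))]\le5\delta^2$. By Markov's inequality the convex body $D:=K\cap\{\tilde f\ge ae^{-\delta}\}$ satisfies $aF(D)\ge F_1(D)\ge1-6\delta$.

Next let $z$ be the centroid of $D$. Then $z-D\subset d(D-z)$, so $z+\rho^{-1}(D-z)$ contains $D+d^{-2}(D-D)$. Now (\ref{homo}) and Fact~\ref{nsv} give
$$
1+4\epsilon\ \ge\ ae^{-\delta}F(D)\Bigl(1+\frac{1-F(D)}{d^2}\Bigr)\ \ge\ (1-7\delta)\Bigl(1+\frac{1-F(D)}{d^2}\Bigr).
$$
Thus $F(D)\ge1-Cd^2\delta$. Since $ae^{-\delta}F(D)\le1$, we get $\tilde f(0)\le a\le1+Cd^2\delta$ when $d^2\delta$ is small. So $w_m(f,0)\le Cd^3(\log m/m)^{1/4}\le m^{-1/5}$ for $m\ge d^{\,C}$. $\Box$

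\subsection{Proof of Theorem~\ref{minimax}}

For $f=\gamma$ the cap $\{\phi>h_x-t\}$ is a ball of radius $\sqrt{2t}$. Hence $p(x,t)\le t^{d/2}/\Gamma(d/2+1)\le(2et/d)^{d/2}$, and Lemma~\ref{oracle} gives the lower bound.

For the upper bound we need the estimate of B\'ar\'any and Larman~(1988) for the wet part of a convex body, with the dependence on the dimension made explicit.

\begin{Lemma}\label{wet}
Let $K\subset\R^{d+1}$ be a convex body of volume 1. The points of $K$ that lie in a half-space $H$ with $|K\cap H|\le\epsilon$ have volume at most $Cd\,\epsilon^{2/(d+2)}$.
\end{Lemma}

\noindent{\bf Proof:} We may assume $\epsilon\le1/4$. The convex hull of $N=\lfloor1/(2\epsilon)\rfloor$ uniform points misses each such point with probability at least $1/2$. By Groemer~(1974) the expected missed fraction of the volume is largest for the ball, so it suffices to bound it for the unit ball.

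If $y$ has distance $u$ from the sphere, then the intersection of the ball with its reflection in $y$ has volume fraction at least $(u/2)^{(d+2)/2}$. Given that $J$ points fall into this symmetric set, the formula of Wendel~(1962) bounds the probability that $y$ is missed by $\Pr\{{\rm Bin}(J-1,\frac12)\le d\}\le2^{d+1}(3/4)^J$. The last bound also holds for $J=0$. The expected missed fraction is therefore at most
$$
(d+1)\int_0^1\min\Bigl\{1,\,2^{d+1}\exp\bigl(-\tfrac N4(u/2)^{(d+2)/2}\bigr)\Bigr\}du\ \le\ Cd\,N^{-2/(d+2)}.\qquad\Box
$$

Let $\nu$ be the probability measure with density $e^s$ on $\{(y,s):s\le\phi(y)\}$. Cut this set into the convex bodies on which $j\le\max\phi-s\le j+1$, $j\ge0$, with masses $\nu_j$. Under $\nu$ the variable $\max\phi-s$ has a density proportional to $e^{-u}v(u)^d$ with $v\ge0$ concave, so it is stochastically smaller than a ${\rm Gamma}(d+1)$ variable. Thus $\nu_j\le2^{d+1}e^{-j/2}$. Using this for $j>10d$ and Jensen's inequality for $j\le10d$ gives $\sum_j\nu_j^{d/(d+2)}\le C$. On each body the density of $\nu$ varies by a factor of at most $e$. So by Lemma~\ref{wet} the points that lie in a half-space of $\nu$-mass at most $\epsilon$ have $\nu$-mass at most
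$$
Cd\sum_j\nu_j(\epsilon/\nu_j)^{2/(d+2)}\ \le\ Cd\,\epsilon^{2/(d+2)}.
$$

Let $t\le1$ and $p(x,t)\le q$, and take $h$ from Lemma~\ref{cap}. The half-space $\{s\ge h(y)\}$ has $\nu$-mass $\int(f-e^h)_+\le etq$. It contains the segment $\{x\}\times[\phi(x)-t,\phi(x)]$, over which $e^s$ has integral at least $tf(x)/2$. Consequently
$$
F\{x:p(x,t)\le q\}\ \le\ Cd\,(tq)^{2/(d+2)}/t .
$$
Take $t=A\rho_n/26$ and $q=e^{Cd}\log n/(nt^2)$. By Theorem~\ref{upper}(a) with $M=26$, the width is at most $A\rho_n$ outside this set. Its mass is at most $Cd\,(Ad)^{-(d+4)/(d+2)}\le C/A$. $\Box$

\subsection*{References}

\begin{description}
\item B\'ar\'any, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. {\sl Mathematika} {\bf 35}, 274--291.
\item Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
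\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\sl ESAIM Probab. Stat.} {\bf 9}, 323--375.
\item Cai, T.T., Low, M.G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. {\sl Ann. Statist.} {\bf 41}, 722--750.
\item Datta, A., Mukherjee, S. and Sen, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.
\item De, A., Nadimpalli, S. and Servedio, R.A. (2023). Testing convex truncation. In {\sl Proc. ACM--SIAM Symposium on Discrete Algorithms}.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density. {\sl Ann. Statist.} {\bf 16}, 1390--1420.
\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. {\sl Bernoulli} {\bf 9}, 423--449.
\item Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. {\sl Discrete Comput. Geom.} {\bf 46}, 29--47.
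\item Groemer, H. (1974). On the mean value of the volume of a random polytope in a convex set. {\sl Arch. Math.} {\bf 25}, 86--90.
\item Hengartner, N.W. and Stark, P.B. (1995). Finite-sample confidence envelopes for shape-restricted densities. {\sl Ann. Statist.} {\bf 23}, 525--550.
\item Kim, A.K.H. and Samworth, R.J. (2016). Global rates of convergence in log-concave density estimation. {\sl Ann. Statist.} {\bf 44}, 2756--2779.
\item Klivans, A., O'Donnell, R. and Servedio, R.A. (2008). Learning geometric concepts via Gaussian surface area. In {\sl Proc. IEEE Symposium on Foundations of Computer Science}.
\item Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
\item Last, G. and Penrose, M. (2018). {\sl Lectures on the Poisson Process}. Cambridge University Press.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\sl Random Structures Algorithms} {\bf 30}, 307--358.
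\item Low, M.G. (1997). On nonparametric confidence intervals. {\sl Ann. Statist.} {\bf 25}, 2547--2554.
\item Macbeath, A.M. (1951). An extremal property of the hypersphere. {\sl Proc. Cambridge Philos. Soc.} {\bf 47}, 245--247.
\item McCann, R.J. (1997). A convexity principle for interacting gases. {\sl Adv. Math.} {\bf 128}, 153--179.
\item M\"uller, D.W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. {\sl J. Amer. Statist. Assoc.} {\bf 86}, 738--746.
\item Nazarov, F., Sodin, M. and Volberg, A. (2003). The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. {\sl St. Petersburg Math. J.} {\bf 14}, 351--366.
\item Walther, G., Ali, A., Shen, X. and Boyd, S. (2022). Confidence bands for a log-concave density. {\sl J. Comput. Graph. Statist.} {\bf 31}, 1426--1438.
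\item Wendel, J.G. (1962). A problem in geometric probability. {\sl Math. Scand.} {\bf 11}, 109--111.
\item Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. {\sl Probab. Theory Related Fields} {\bf 118}, 427--438.
\end{description}

\end{document}
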